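# Bounded solutions of a prioritized dynamic optimization equation converge without oscillation for analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dynamic Optimization Equation (DOE) turns a Non-linear Programming (NLP) problem into an initial-value problem. We study the DOE in which the inequality constraints are kept satisfied and the equality constraints are arranged in any number of priority levels, each imposed in the least-squares sense. For real analytic data and constant symmetric positive-definite gains, every bounded locally Lipschitz solution has finite length, and it enters and leaves any globally subanalytic set only finitely often. The levels may conflict, and no constraint qualification is assumed. Consequently the active set changes finitely often, and the parameters, residuals and least-norm multipliers are eventually monotone. On an infinite horizon, these multipliers either converge to Karush-Kuhn-Tucker (KKT) multipliers for the limiting right-hand sides or tend to infinity in a definite direction. The proof extends the recent non-oscillation theorem for gradient flows to moving, possibly singular, subanalytic sets, in a form that can be iterated over the levels.

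**Keywords** Non-linear programming; Dynamic optimization equation; Priority treatment; Pseudo-inverse; Non-oscillation; Subanalytic geometry

**Subject classification codes** 90C30, 34C10, 32B20

## 1. Introduction

When the constraints of an NLP problem cannot all be improved at once, it is common to rank them. We consider the following formulation, with Inequality Constraints (IECs) and ranked Equality Constraints (ECs).

***Problem 1:*** Minimize $f(\theta)$ over $\theta\in\mathbb R^n$ subject to

$$g(\theta)\le 0,\qquad h_1(\theta)=0,\ \dots,\ h_p(\theta)=0, \tag{1}$$

where $f$ and the vector functions $g,h_1,\dots,h_p$ are real analytic. The groups $h_\ell$ are listed in decreasing priority and need not be consistent.

Differential equations for constrained optimization go back to Tanabe [2] and Yamashita [3]. Zhang, Liao, Kong and He [1] derive a DOE whose velocity solves a Quadratic Programming (QP) problem that prescribes the decay of the constraint violations. Their convergence argument assumes a constraint qualification, solvability of the QP, and bounded multipliers. Related flows are analyzed under constraint qualifications by Muehlebach and Jordan [4] and by Allibhoy and Cortés [5]. For an unsolvable QP, [1] proposes the matrix pseudo-inverse and a Priority Treatment Strategy (PTS), but gives no convergence theorem in that case. It also raises the possibility of limit cycles, and asserts that the multipliers converge and that oscillation around the optimum disappears.

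Nested least-squares priorities are also standard in robotics [6, 7]. The stability analysis of Antonelli [8] for task-priority schemes relies on rank conditions between the tasks. Without such conditions a lower level can magnify an arbitrarily small oscillation of a higher one, so finite length at one level says little about the next.

The relevant geometric theory concerns gradient flows. Bounded analytic gradient trajectories have finite length [9, 10], and their secants converge [11, 12]. The stronger property of non-oscillation was known on isolated surface singularities [13]. Proofs for unconstrained flows in every dimension appeared in December 2026 [14, 15]. For sweeping by a moving tame set without a potential, finite length is proved in [16]. To our knowledge, non-oscillation has not been established on moving singular sets or for cascades of gradient flows.

Our contributions are as follows.

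i) A gradient flow on a globally subanalytic family of sets, driven by a non-oscillating solution of a globally subanalytic differential equation, is non-oscillating jointly with its driver (Theorem 4.1).

ii) With analytic data, constant symmetric positive-definite gains and satisfied IECs, every bounded locally Lipschitz solution of the prioritized DOE is non-oscillating and converges. This holds for any number of levels and without the three assumptions of [1] (Theorem 4.2).

iii) Along these solutions the least-norm multipliers are eventually monotone, and on an infinite horizon their limits are identified.

From [14] we take the idea of following a trajectory by a tame manifold and passing to normal coordinates. No theorem of [14, 15] is used. The existence of global solutions is not studied, and Section 4.5 explains which treatments of violated IECs are covered.

Section 2 gives the definitions and two estimates. Section 3 constructs a Lyapunov function at a single scale. Section 4 passes through all scales and proves the theorems. Section 5 gives examples, and Section 6 concludes.

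## 2. Preliminaries

### *2.1. DOE with priorities*

Let $K_\theta,K_1,\dots,K_p$ be constant symmetric positive-definite matrices. When $g(\theta)\le0$, put $\mathbb I(\theta)=\{i\mid g_i(\theta)=0\}$ and

$$\mathbb V_0=\{v\mid (g_i)_\theta^{\mathrm T}v\le0,\ i\in\mathbb I(\theta)\},\qquad \mathbb V_\ell=\operatorname*{arg\,min}_{v\in\mathbb V_{\ell-1}}\tfrac12|(h_\ell)_\theta v+K_\ell h_\ell|^2. \tag{2}$$

Each $\mathbb V_\ell$ is a nonempty polyhedron, obtained from $\mathbb V_{\ell-1}$ by fixing the value of $(h_\ell)_\theta v$. The prioritized DOE is

$$\frac{\mathrm d\theta}{\mathrm d\tau}=\operatorname*{arg\,min}_{v\in\mathbb V_p}\left(f_\theta^{\mathrm T}v+\tfrac12v^{\mathrm T}K_\theta^{-1}v\right). \tag{3}$$

For $p=1$ without IECs, this is the pseudo-inverse equation (59) of [1]. When all residuals in (2) vanish, it is the QP (67) of [1] with satisfied IECs.

We regard (3) as the QP of level $p+1$. Let $\pi^\ell$ be the least-norm multiplier vector of the QP of level $\ell$, whose constraints are those of $\mathbb V_0$ and the fixed values of $(h_j)_\theta v$, $j<\ell$.

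**Definition 2.1:** A *solution* is a locally Lipschitz curve $\theta:[0,T)\to\mathbb R^n$, $T\le\infty$, that satisfies $g(\theta)\le0$ and satisfies (3) almost everywhere.

### *2.2. Definable sets and non-oscillation*

*Definable* means globally subanalytic. This includes semialgebraic sets and restrictions of analytic functions to compact cubes. We use the standard properties of this class [17]: smooth cell decomposition, definable choice, Sard's theorem, uniform finiteness in families, and the fact that the frontier of a set has smaller dimension than the set. The fibre of $E$ over $q$ is $E_q$, and the distance to the empty set is $\infty$.

A *stratification* is a finite partition into smooth definable manifolds. For almost every time, the velocity of a locally Lipschitz curve is tangent to the stratum containing its position. Indeed, the isolated visiting times of each stratum are countable. The word "eventually" refers to $\tau\to T$.

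**Definition 2.2:** A curve $q(\tau)\in\mathbb R^d$ is *non-oscillating* if it is eventually inside or eventually outside each definable set. It is a *clock* if, in addition, $q_1=\tau$ and eventually $q$ is $C^1$ with $\dot q=Q(q)$ for a definable $Q$.

Take a cell of least dimension containing a tail of a clock, and use coordinates on that cell. We may then assume that $q$ eventually avoids every nowhere dense definable set. It follows that every definable function of a clock is eventually monotone, since its derivative is again a definable function of the clock.

**Definition 2.3:** A locally Lipschitz curve $x(\tau)\in\mathbb R^n$ is a *gradient curve over the clock $q$* if there are a stratification of $\mathbb R^{d+n}$ and a definable function $F$, smooth on each stratum, with two properties. First, $F(q(\tau),x(\tau))$ is locally Lipschitz. Second, for almost every $\tau$,

$$\mathrm dF(0,\eta)+\langle\dot x,\eta\rangle=0\quad\text{whenever }(0,\eta)\text{ is tangent at }(q,x)\text{ to its stratum.} \tag{4}$$

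This describes gradient motion on a set that moves with $q$. The property is preserved when the stratification is refined.

### *2.3. Two estimates for definable functions*

**Lemma 2.1:** *For a definable function $u(q,\xi)$ there are a constant $C$ and a closed nowhere dense definable set $E$, off which $u$ is smooth and*

$$|\nabla_\xi u|\le C|u|/\operatorname{dist}(\xi,E_q).$$

***Proof:*** It suffices to treat a scalar $\xi$, with the other coordinates as parameters. The preparation theorem [18] gives finitely many cells on each of which $|u|$ is within a constant factor of $A(q)|\xi-\zeta(q)|^\lambda$, with $A,\zeta$ definable and $\lambda$ rational. Refine the cells so that $u$ is smooth and $\partial_\xi u$ is monotone in $\xi$. Let $E$ contain their boundaries and the graphs of the functions $\zeta$.

Put $\delta=\operatorname{dist}(\xi,E_q)$. Then $|u(q,\xi\pm\delta/2)|\le C|u(q,\xi)|$, and $\partial_\xi u$ lies between the two corresponding difference quotients. □

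The next lemma is a quantitative form of the generic regularity of Verdier [19].

**Lemma 2.2:** *Consider a definable map from a stratified set $\Sigma$ to a smooth cell $B$, and finitely many positive definable functions $u_j$ on $\Sigma$. There are a refinement of the stratification, a nowhere dense definable $E\subset B$, and finitely many positive definable functions $\gamma_i$ on $B$ with the following property. At any point of $\Sigma$ over $b\notin E$, each $\beta\in T_bB$ has a lift $L$, tangent to the stratum, with*

$$\sum_j|\mathrm d\log u_j(L)|\le C\sum_i|\mathrm d\log\gamma_i(\beta)|.$$

*For bounded $u_j$ of any sign, one obtains instead $\sum|\mathrm du_j(L)|\le\sum|\mathrm d\gamma_i(\beta)|$ with bounded $\gamma_i$.*

***Proof:*** Identify $B$ with an open set. Refine so that the map and the $u_j$ are smooth on strata, and put the critical values in $E$. Fix a stratum. At a point $P$ over $b\notin E$, let $N_P(\beta)$ be the minimum of $\sum_j|\mathrm d\log u_j(L)|^2$ over the lifts of $\beta$. This is a positive-semidefinite quadratic form. Every smooth section $\sigma$ satisfies

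$$N_{\sigma(b)}(\beta)\le\sum_j|\mathrm d\log(u_j\circ\sigma)(\beta)|^2. \tag{5}$$

Off a nowhere dense set of $b$, the forms $N_P$ over $b$ are bounded. Otherwise there is a segment, in a coordinate direction $e$, on which we can choose sections $\sigma_M$ with $N_{\sigma_M(b)}(e)\ge M$, definably in $M$. Apply Lemma 2.1 to $u_j\circ\sigma_M$, with $M$ as the parameter. For large $M$ the number of exceptional points is uniformly bounded. Thus the right side of (5) is bounded independently of $M$ at some point of the segment, a contradiction.

Now choose definably, and piecewise in $b$, points $\sigma_i(b)$ whose forms are a basis of the span of all $N_P$ over $b$, with at least half the supremal volume. By Cramer's rule, each $N_P$ has coefficients of modulus at most 2 in this basis. Hence $N_P\le2\sum_iN_{\sigma_i(b)}$, and by (5) the functions $u_j\circ\sigma_i$ are as required.

In the bounded case, first add constants so that $1\le u_j\le C$, and then multiply the resulting $\gamma_i$ by a constant. □

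### *2.4. Motivation*

Under (2), the residual $h_\ell$ descends the function $\frac12h_\ell^{\mathrm T}K_\ell h_\ell$ on the set of values allowed by the higher residuals. It is therefore a gradient curve over those residuals. If a clock together with a gradient curve over it is again a clock, the levels can be handled one after another.

To prove this, we magnify the deviation of $x$ from a definable manifold. The magnified motion must remain a gradient motion, although the point on the manifold and the scale both depend on $x$. The next section supplies coordinates with this property.

## 3. Gradient dynamics at a single scale

Fix a gradient curve $x$ over a clock $q$ that eventually avoids every nowhere dense definable set.

### *3.1. Moving coordinates*

A *frame* is a smooth cell $B$ of points $b=(q,y,r)\in\mathbb R^d\times\mathbb R^n\times(0,\infty)$ that projects submersively into an open set on which $Q$ is smooth. A tangent vector is *spatial* if its $q$-component is zero. For $w\in\mathbb R^n$ consider the form

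$$\vartheta=\langle w,\mathrm dy\rangle-\tfrac12(1-|w|^2)\,\mathrm dr.$$

Let $\Sigma$ be the set of $(b,w)$ with $|w|\le1$ for which $\vartheta$ vanishes on the spatial vectors of $T_bB$. With $x=y+rw$ fixed, this says that $(y,r)$ is critical for $(|x-y|^2+r^2)/2r$ on $B_q$, as in Epstein's envelopes of horospheres [20].

On $\Sigma$ we have $\vartheta=\langle H,\mathrm dq\rangle$, where $H$ extends smoothly to $B\times\mathbb R^n$. Define

$$\Lambda=\langle H,Q\rangle,\qquad \varphi=F(q,y+rw)+r\Lambda. \tag{6}$$

A *motion* is a locally Lipschitz curve $(b(\tau),w(\tau))\in\Sigma$, on some time interval, whose $q$-component is the clock and for which $x=y+rw$. Along a motion, $\varphi$ is locally Lipschitz. Stratify $\Sigma$ so that $(b,w)\mapsto(q,y+rw)$ sends each stratum into a stratum of Definition 2.3.

**Lemma 3.1:** *For almost every time along a motion, every vector $V=(\beta,\omega)$ tangent to the stratum, with $\beta=(0,\eta,\kappa)$ spatial, satisfies*

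$$\mathrm d\varphi(V)+\langle\dot b,\beta\rangle+r^2\langle\dot w,\omega\rangle+2r\langle\dot w,\eta+\kappa w\rangle=0. \tag{7}$$

*In particular, every tangent lift $L=(\dot b,\omega)$ of $\dot b$ satisfies*

$$\dot\varphi-\mathrm d\varphi(L)=-r^2\langle\dot w,\dot w-\omega\rangle. \tag{8}$$

***Proof:*** Take the exterior derivative of $\vartheta=\langle H,\mathrm dq\rangle$ on the stratum and evaluate it on $V$ and $(\dot b,\dot w)$. This gives

$$\langle\omega,\dot y+\dot rw\rangle=\langle\dot w,\eta+\kappa w\rangle+\mathrm d\Lambda(V).$$

The relations $\vartheta(\beta)=0$ and $\vartheta(\dot b)=\Lambda$ give

$$\langle\dot y+\dot rw,\eta+\kappa w\rangle=\langle\dot b,\beta\rangle+\kappa\Lambda.$$

By (4), $\mathrm dF(V)+\langle\dot y+\dot rw+r\dot w,\ \eta+\kappa w+r\omega\rangle=0$. Expanding and substituting the two identities yields (7). Applying (7) to $(\dot b,\dot w)-L$ yields (8). □

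### *3.2. Construction of the Lyapunov function*

A *system of zones* on $B$ is a family of nonempty open definable sets, closed under finite intersection, such that every definable set contains a zone or is disjoint from one. Every definable function then has a constant sign on some zone, and has a limit in $[-\infty,\infty]$ along the zones. In this subsection, $O$ and $o$ refer to that limit.

Let $\nabla$ be the Euclidean gradient along the fibres $B_q$. For a definable function $c$ on $B$, let $X_c$ be the vector field on $B$ with $q$-component $Q$ such that $\langle X_c,\beta\rangle+\mathrm dc(\beta)=0$ for all spatial $\beta$.

**Proposition 3.1:** *Suppose that*

$$r|\nabla\gamma|=O(|\gamma|)\quad\text{for every definable function }\gamma\text{ on }B. \tag{9}$$

*Then there are a zone $U$ and definable functions $c^0<m^1<c^1<\dots<m^J<c^J$ on it with the following properties.*

*i) Along every motion in $U$, the index $\iota=\#\{j\mid m^j(b)<\varphi\}$ is nonincreasing.*

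*ii) For each $j$ there is a bounded definable $\Phi^j(b,t)$, nondecreasing in $t$, such that every motion in $U$ with $\iota=j$ on $[\tau_0,\tau_1]$ satisfies*

$$\int_{\tau_0}^{\tau_1}\left(|\dot w|+\frac{|\dot b-X_{c^j}|}{r}+\frac{|\varphi-c^j|}{r^2}\right)\mathrm d\tau\le\Phi^j(b,\varphi)\big|_{\tau_0}-\Phi^j(b,\varphi)\big|_{\tau_1}. \tag{10}$$

The function $\Phi^j$ combines a desingularizing function in the sense of [10] with a correction term, as does the control function of [11].

***Proof:*** The estimates below hold almost everywhere along any motion in a sufficiently small zone. The zone is shrunk finitely many times. For bounded $\gamma$, applying (9) to $\gamma-\lim\gamma$ gives $r|\nabla\gamma|=o(1)$.

*Step 1: velocity of the frame.* Let $c$ be definable. Apply Lemma 2.2 to the functions $2+w_i$ on $\{\varphi=c\}$, and to these functions and $|\varphi-c|$ on the rest of $\Sigma$. By (9), every spatial $\beta$ has a lift $V=(\beta,\omega)$ with

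$$|\omega|\le C|\beta|/r,\qquad|\mathrm d(\varphi-c)(V)|\le C|\varphi-c||\beta|/r.$$

Take $\beta=\dot b-X_c$ in (7). Since $\langle\dot b,\beta\rangle+\mathrm dc(\beta)=|\beta|^2$, we obtain

$$|\dot b-X_c|/r\le C\left(|\dot w|+|\varphi-c|/r^2\right). \tag{11}$$

Therefore, for bounded definable $\gamma$,

$$\dot\gamma=X_c\gamma+o(1)\left(|\dot w|+|\varphi-c|/r^2\right). \tag{12}$$

*Step 2: exceptional values of $\varphi$.* Apply Lemma 2.2 to the map $(b,w)\mapsto(b,\varphi)\in B\times\mathbb R$ and the bounded functions $w_i$. Call the resulting bounded functions $\chi_i(b,t)$, and put $G=\sum_i|\partial_t\chi_i|$. Over a zone, the exceptional set lies in finitely many graphs $t=c_1<\dots<c_N$. By Lemma 2.1 we may add graphs so that $G\le C/\min_j|t-c_j|$.

Off these graphs, the vector $(0,1)$ has a lift $(0,\omega)$ with $|\omega|\le G$. Equation (7) then gives

$$r^2|\dot w|\,G(b,\varphi)\ge1. \tag{13}$$

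Consequently, on or off the graphs,

$$\min_j|\varphi-c_j|\le Cr^2|\dot w|. \tag{14}$$

*Step 3: barriers.* Put $e_j=c_{j+1}-c_j$. Call this gap *thin* if $e_j/r^2=O(|X_{c_j}\gamma|)$ for some bounded definable $\gamma$. Otherwise call it *thick*. For a thick gap, $X_{c_j}\gamma=o(e_j/r^2)$ for all such $\gamma$.

Fix a thick gap and consider the part of $\Sigma$ where $\psi=(\varphi-c_j)/e_j$ lies in $(1/4,3/4)$. There $0<e_j\le Cr^2|\dot w|$ by (14). Hence (12) gives $\dot\gamma=o(1)|\dot w|$ for each bounded $\gamma$. Lemma 2.2, applied to $w$ and $\psi$, gives a lift $L=(\dot b,\omega)$ with $|\omega|+|\mathrm d\psi(L)|=o(1)|\dot w|$. By (8),

$$\dot\psi=\mathrm d\psi(L)-\frac{r^2}{e_j}\langle\dot w,\dot w-\omega\rangle\le\left(o(1)-\frac1{2C}\right)|\dot w|<0.$$

Taking the $m^j$ to be the midpoints of the thick gaps proves i).

*Step 4: variation of bounded functions.* Fix a value of the index. The $c_j$ between the adjacent thick gaps form a cluster, of diameter $e$, say. Let $c$ be the lower end of the largest gap inside the cluster, or its only member. This is the function $c^j$ of the statement. Since that gap is thin, $e/r^2=O(|X_c\gamma_0|)$ for some bounded $\gamma_0$. While the index has the chosen value, (14) gives

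$$|\varphi-c|/r^2\le C(|\dot w|+|X_c\gamma_0|). \tag{15}$$

Let $\mathcal G$ be any finite family of bounded definable functions containing $\gamma_0$ and $\arctan q_1$. Put

$$A=\sum_{\gamma\in\mathcal G}|X_c\gamma|>0,\qquad\Gamma=\sum_{\gamma\in\mathcal G}\operatorname{sign}(X_c\gamma)\,\gamma.$$

The signs are constant on a zone. With $\varepsilon=1/100$, (12) and (15) imply

$$\sum_{\gamma\in\mathcal G}|\dot\gamma|\le2A+\varepsilon|\dot w|,\qquad A\le2\dot\Gamma+\varepsilon|\dot w|. \tag{16}$$

*Step 5: the Lyapunov function.* Apply Lemma 2.2 to $w$ and the $\chi_i(b,\varphi)$, and use (16) for the resulting family. We obtain a positive definable $\alpha(b)$, equal to $2A$ for that family, and a lift $L=(\dot b,\omega)$ with

$$|\omega|+\sum_i|\mathrm d\chi_i(L)|\le\alpha+\varepsilon|\dot w|.$$

Define

$$\Psi(b,t)=\int_{-\infty}^t\min\left\{G(b,t'),\frac1{r^2\alpha}\right\}\mathrm dt'.$$

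On each of finitely many bands, the integrand is constant in $t'$ or is the derivative of a signed sum of the $\chi_i$. Thus $\Psi$ is definable. It is bounded by the total variation of the $\chi_i$ in $t$, which is uniformly bounded.

We check that $\Psi$ is locally Lipschitz over a zone. It is smooth on and between finitely many smooth graphs, among which we include the $c_j$. It is Lipschitz in $t$, locally uniformly in $b$, and is therefore continuous. Lemma 2.2 for $B\times\mathbb R\to B$, with the functions $\Psi$ and $\arctan t$, shows that $\partial_b\Psi$ is locally bounded, also near the graphs. This proves the assertion.

Refine the strata of $\Sigma$ compatibly with these graphs, and apply Lemma 2.2 to $w$, the $\chi_i$ and $\Psi(b,\varphi)$. Enlarge $\mathcal G$ accordingly, keeping $\alpha$ fixed. We obtain a lift $L'=(\dot b,\omega')$ with

$$|\omega'|+\sum_i|\mathrm d\chi_i(L')|+|\mathrm d\Psi(L')|\le D:=2A+\varepsilon|\dot w|,\qquad\alpha\le2A.$$

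We claim that

$$\dot\Psi+\tfrac12|\dot w|\le6D. \tag{17}$$

Suppose first that $(b,\varphi)$ lies on one of the graphs. On its stratum, $\varphi$ and $\Psi$ depend only on $b$. Hence $\dot\Psi=\mathrm d\Psi(L')$, and (8) gives $|\dot w|\le|\omega'|$. So (17) holds.

Off the graphs, $L-L'$ has no $b$-component, so

$$|\mathrm d\Psi(L-L')|\le G|\mathrm d\varphi(L-L')|=\sum_i|\mathrm d\chi_i(L-L')|\le2D.$$

By (8),

$$\dot\Psi\le3D-r^2\,\partial_t\Psi\,\langle\dot w,\dot w-\omega\rangle.$$

If $|\dot w|\ge4\alpha$, then $|\omega|\le|\dot w|/2$, and (13) gives $r^2|\dot w|\partial_t\Psi\ge1$. Thus $\dot\Psi\le3D-|\dot w|/2$. If $|\dot w|<4\alpha$, then $-\langle\dot w,\dot w-\omega\rangle\le|\omega|^2/4\le\alpha^2$, so $\dot\Psi\le3D+\alpha$. Both cases give (17).

Combining (16) and (17) yields

$$\tfrac14|\dot w|+A\le-\frac{\mathrm d}{\mathrm d\tau}(\Psi-26\Gamma).$$

By (11) and (15), a large multiple of $\Psi-26\Gamma$ satisfies (10). □

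**Remark 3.1:** Let $c^*$ be definable. Consider a sequence of motions on compact intervals that ultimately lie in every zone, each starting with $\varphi\le c^*$ and ending with $\varphi>c^*$. Then the lengths of their $w$-components tend to zero. Indeed, the position of $c^*$ among the $m^j$ is fixed on a zone, so i) forces the index to be constant on each late motion. The right side of (10) is then at most the difference of two values of $\Phi^j(b,c^*(b))$, and this function has a finite limit.

## 4. Non-oscillation in general

### *4.1. Guides and centres*

**Definition 4.1:** A *$k$-guide* is a continuous curve $y(\tau)$ such that $(q,y)$ lies in a definable set of dimension at most $d+k$ and the following holds. For every definable $E\subset\mathbb R^{d+n}$ of dimension less than $d+k$, eventually $\operatorname{dist}(x,E_q)>0$, and $|x-y|=o(\operatorname{dist}(x,E_q))$.

The curve $y=0$ is a 0-guide, since the fibres $E_q$ are then eventually empty.

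**Lemma 4.1:** *If a $k$-guide exists, there are orthogonal coordinates $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$ and a definable map $a(q,x')$ such that, for every nowhere dense definable $E\subset\mathbb R^{d+k}$,*

$$\delta_E:=\operatorname{dist}(x',E_q)>0\ \text{ eventually},\qquad|x''-a|=o(\delta_E),\qquad D_{x'}a\to0. \tag{18}$$

***Proof:*** Partition the set containing $(q,y)$ into cells compatible with any given definable set. The curve eventually avoids the cells of dimension less than $d+k$ and all frontiers. By continuity it stays in one cell, so it is non-oscillating.

In particular, the tangent planes at $y$ of the fibres of this cell converge. Rotate their limit to $\mathbb R^k\times\{0\}$. After subdivision, the cell containing the tail is the graph of a smooth map $a$ on an open set $O$, with $|D_{x'}a|\le1$.

We may assume that $E$ is closed and contains $\partial O$. Let $\tilde E$ be the part of the closure of the graph lying over $E$. Its dimension is less than $d+k$. Lifting the segment from $y'$ to a nearest point of $E_q$ gives

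$$\operatorname{dist}(y,\tilde E_q)\le2\operatorname{dist}(y',E_q). \tag{19}$$

Hence $|x-y|=o(\operatorname{dist}(y',E_q))$. The segment from $y'$ to $x'$ therefore eventually avoids each such $E_q$, and $|x''-a(q,x')|\le2|x-y|$. This proves (18). □

The open definable sets containing a tail of $(q,x')$ form a system of zones. From now on, limits refer to $\tau\to T$. Call a function of time *small* if it is $o(\delta_E)$ for every $E$.

Let $\sigma\ge0$ be small and let $u$ be definable. The points $(q,\xi)$ with $|\xi-x'|\le\sigma$ eventually lie in any given zone. By Lemma 2.1, uniformly over these points,

$$u(q,\xi)=(1+o(1))\,u(q,x'),\qquad\sigma|\nabla_\xi u|\le o(1)|u|. \tag{20}$$

A *centre* is any definable $a(q,x')$ for which $|x''-a|$ is small. Two centres differ by a small definable map, so Lemma 2.1 shows that every centre satisfies $D_{x'}a\to0$. A *scale* is a positive definable function $s(q,x')$.

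### *4.2. Motion relative to a centre*

**Proposition 4.1:** *Let $a$ be a centre, $z=x''-a$ and $\rho=|z|$. If $\rho$ is not eventually zero, one of the following holds.*

*(A) For some small scale $s$, the ratio $z/s$ has a finite nonzero limit.*

*(B) Eventually $\rho>0$, the direction $z/\rho$ converges, and $\rho/s$ tends to $0$ or $\infty$ for every scale $s$.*

***Proof:*** *Step 1: two frames.* Put $y(\xi)=(\xi,a(q,\xi))$, and let $s$ be a small scale. Over a zone, consider the *inner frame* $\{(q,y(\xi),s(q,\xi))\}$ and the *outer frame* $\{(q,y(\xi),r)\mid r>0\}$. To obtain motions, solve

$$\xi=x'+(D_\xi a)^{\mathrm T}(x''-a)-\tfrac12\left(1-|x-y(\xi)|^2/s^2\right)_+s\nabla_\xi s, \tag{21}$$

with $a$ and $s$ evaluated at $(q,\xi)$. We also allow $s=0$, in which case the last term is omitted.

Put $\sigma=\rho+s(q,x')$. On the ball $|\xi-x'|\le\sigma$, (20) shows that $D_\xi a$, $\sigma D_\xi^2a$, $\nabla_\xi s$ and $sD_\xi^2s$ are $o(1)$. The factor $(\cdot)_+$ has Lipschitz constant $O(1/s)$. Thus the right side of (21) is $x'+o(\sigma)$ and has Lipschitz constant $o(1)$. It has a unique fixed point in the ball. This point is continuous in time, is locally Lipschitz where $\sigma>0$, and satisfies

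$$x-y=(0,z)+o(\sigma). \tag{22}$$

For $s=0$, put $R=|x-y|=(1+o(1))\rho$. Taking $r=R$ gives a motion in the outer frame wherever $\rho>0$.

For a small scale $s$, put $\mu=R/s(q,\xi)$, evaluated at that outer point. By uniqueness, a solution of either version of (21) with $|x-y|\ge s$ is also the solution of the other. Consequently (21) gives a motion in the inner frame wherever $\mu\le1$. At $\mu=1$ the two motions have the same $(b,w)$. They also have the same $\varphi$, because the inner frame is a submanifold of the outer one.

The inner frame, with the zones of $(q,x')$, satisfies (9) by (20).

*Step 2: a scale comparable with $\rho$.* Suppose that $0<\limsup\rho/s<\infty$ for some scale. Each ratio $s/\delta_E$ has a limit, which must be zero, so $s$ is small. Multiply $s$ by a constant so that eventually $\mu<1$. The index of the inner motion is eventually constant, and (10) shows that $w$ converges. By (22), (A) holds.

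*Step 3: zones for the outer frame.* In the remaining case, every scale is either *upper*, meaning $\rho/s\to0$, or *lower*, meaning $\limsup\rho/s=\infty$. Both classes are invariant under positive constant factors. Lower scales are small, and each is $o(s_+)$ for every upper $s_+$. By cell decomposition, the sets

$$(q,\xi)\in U,\qquad s_-(q,\xi)<r<s_+(q,\xi),$$

with $U$ a sufficiently small zone, $s_-$ lower or $0$, and $s_+$ upper or $\infty$, generate a system of zones on the outer frame.

For every nowhere dense definable $E\subset\mathbb R^{d+k+1}$, on some outer zone,

$$\operatorname{dist}((\xi,r),E_q)\ge r/2. \tag{23}$$

Indeed, off a nowhere dense set of $(q,\xi)$, the set $E$ lies in finitely many graphs $r=u_i(q,\xi)$. Along the outer zones, $r/\delta_{E'}\to0$ for every nowhere dense definable $E'\subset\mathbb R^{d+k}$, and each $|u_i|/r$ tends to $0$ or $\infty$. By Lemma 2.1, $u_i$ changes by a factor $1+o(1)$ over distances at most $r$. This gives (23). Together with Lemma 2.1, it shows that the outer frame satisfies (9).

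Fix the zone $U^o$ and the functions $c^j,m^j$ that Proposition 3.1 provides for the outer frame. We show next that the outer motion eventually stays in every zone.

*Step 4: no returns to a lower scale.* Suppose that $\liminf\rho/s<\infty$ for a lower scale $s$. Enlarge $s$ within the lower class so that $\liminf\mu<1/2$ and the outer motion lies in $U^o$ at all late times with $\mu\ge1/2$. We still have $\limsup\mu=\infty$.

The functions $\lambda_j=X_{c^j}\log(r/s)$ are definable, so their signs change only across finitely many graphs $r=u_i(q,\xi)$. Multiply $s$ by a constant, which leaves the $\lambda_j$ unchanged, so that no ratio $u_i/s$ has its limit in $[1,\infty)$. Then, for each fixed $M$, every $\lambda_j$ has a constant sign on $s\le r\le Ms$ over some zone.

Consider the late maximal intervals on which $\mu>1/2$ and on which $\mu$ reaches 1. Let $\tau_i^-\le\tau_i^+$ be the first and last times with $\mu=1$ in the $i$-th interval. The outer index is nonincreasing on $[\tau_i^-,\tau_i^+]$.

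On $[\tau_i^+,\tau_{i+1}^-]$ we have an inner motion. Its $w$-component has length at least $1/2$, since $|w|$ passes from 1 to at most $1/2+o(1)$ and back. Suppose the outer index is larger at the end of this interval than at its start. Then $\varphi$ passes from $\varphi\le c^*$ to $\varphi>c^*$, where $c^*$ is the restriction of some $m^j$ to the inner frame. By Remark 3.1, this occurs for only finitely many $i$.

Thus the outer index has one value $j$ on all late intervals $[\tau_i^-,\tau_i^+]$. Along these intervals $r|\nabla\log(r/s)|\le2$, so (10) gives, on every subinterval,

$$\left|\log\frac{\mu(\tau_1)}{\mu(\tau_0)}-\int_{\tau_0}^{\tau_1}\lambda_j\,\mathrm d\tau\right|\le C. \tag{24}$$

Choose $M$ with $\log M>C$. On arbitrarily late intervals, $\mu$ passes from 1 to $M$, and also from $M$ to 1, within $[1,M]$. By (24), $\lambda_j$ takes both signs there, a contradiction. Hence $\rho/s\to\infty$ for every lower scale.

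*Step 5: no returns to zero.* If a lower scale exists, Step 4 shows that eventually $\rho>0$. Suppose that none exists and that $\rho$ has arbitrarily late zeros. Shrink $U^o$ to a set of the form $0<r<s_+$ on which $F_0=F(q,y(\xi))$ is continuous and all $\partial_rc^j$ and $c^j-F_0$ have constant signs.

Take a late interval $(\tau_0,\tau_1)$ on which $\rho>0$, with $\rho=0$ at both ends. The index is constant near each end. Write $c^{\rm out}$ and $c^{\rm in}$ for the corresponding $c^j$ near $\tau_0$ and $\tau_1$. Monotonicity of the index gives $c^{\rm out}\ge c^{\rm in}$.

We have $X_cr=-\partial_rc$, and $\log R\to-\infty$ at both ends. Therefore (10) forces

$$\partial_rc^{\rm out}<0<\partial_rc^{\rm in}.$$

By (6), $\varphi-F_0\to0$ at both ends. Moreover $R=O(\tau-\tau_0)$, while $|\varphi-c^{\rm out}|/R^2$ is integrable near $\tau_0$. It follows that $c^{\rm out}-F_0\to0$ along a sequence $\tau\downarrow\tau_0$.

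If $c^{\rm out}-F_0$ were nonnegative on $U^o$, its strict decrease in $r$ would keep it bounded away from zero near $\tau_0$. Hence $c^{\rm out}<F_0$. The same argument at $\tau_1$ gives $c^{\rm in}>F_0$, a contradiction.

The outer motion is therefore eventually defined and stays in every zone. Its index is eventually constant, so $w$ converges by (10). With (22), this gives (B). □

### *4.3. Extension of a clock*

**Theorem 4.1:** *If $x$ is a gradient curve over a clock $q$, then $(q,x)$ is a clock.*

***Proof:*** Take a $k$-guide with $k\le n$ maximal, and apply Lemma 4.1. If $x''=a(q,x')$ eventually for some centre, then $(q,x)$ is non-oscillating, because $(q,x')$ is. Otherwise we construct a guide of higher dimension. The two cases parallel the classical analysis of valued field extensions [21].

*Case I: some centre satisfies (B).* Rotate $x''$ so that $z/\rho$ tends to the first coordinate vector. Let $y$ be obtained from $x$ by replacing $x''_i$ with $a_i(q,x')$ for $i\ge2$. Then $(q,y)$ lies in a definable set of dimension $d+k+1$, and $|x-y|=o(\rho)$.

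Let $E$ have dimension less than $d+k+1$. Its image under

$$(q,x)\mapsto(q,x',x''_1-a_1(q,x'))$$

is nowhere dense. The point $(q,x',z_1)$ eventually lies in every outer zone, and this map is 2-Lipschitz in $x$ within distance $\rho$ of the trajectory. By (23), eventually $\operatorname{dist}(x,E_q)\ge\rho/5$. Thus $y$ is a $(k+1)$-guide.

*Case II: every centre $a$ satisfies (A), with a scale $s_a$.* Adding $s_a\lim(z/s_a)$ to $a$ gives a centre whose scale is $o(s_a)$. Call a function of time *negligible* if it is $O(s_a)$ for every centre, or equivalently $o(s_a)$ for every centre.

For a definable $Y\subset\mathbb R^{d+k}\times\mathbb R^{n-k}$, put $d_Y=\operatorname{dist}(x'',Y_{q,x'})$. Each ratio $\operatorname{dist}(a,Y_{q,x'})/s_a$ is definable and so has a limit. It follows that either $d_Y$ is negligible, or eventually $d_Y\ge s_a$ for some centre. In particular, if a finite union is at negligible distance, then so is one of its members.

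Choose $Y$ with $d_Y$ negligible and with least fibre dimension $l$. The whole space is a candidate, so such a $Y$ exists. After subdivision and a permutation $x''=(x^\flat,x^\sharp)$, its fibres are graphs of maps $\zeta(q,x',\cdot)$, with uniformly bounded derivative, over open subsets of $\mathbb R^l$. We have $l\ge1$, since otherwise $\zeta$ would be a centre at negligible distance.

Let $E\subset\mathbb R^{d+k+l}$ be closed, definable and nowhere dense, and let it contain the boundary of the domain of $\zeta$ and its nonsmooth points. Over a zone, the part of the fibrewise closure of $Y$ lying above $E$ has fibre dimension less than $l$. By minimality, its distance from $x''$ is eventually at least some $s_a$.

Lift segments from a nearest point of that closure, as in (19). We find that $x^\flat$ lies in the domain of $\zeta(q,x',\cdot)$, that $x^\sharp-\zeta(q,x',x^\flat)$ is negligible, and that

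$$\operatorname{dist}(x^\flat,E_{q,x'})\ge s$$

for the scale $s$ of some centre.

Choose a centre $\tilde a$ with $|x''-\tilde a|=o(s)$. The definable inequality

$$\operatorname{dist}(\tilde a^\flat(q,\xi),E_{q,\xi})\ge s(q,\xi)/2$$

holds along the trajectory, hence on a zone, and hence for $|\xi-x'|\le s$. On that ball, $\tilde a$ and $s$ vary by $o(s)$. Consequently $\operatorname{dist}((x',x^\flat),E_q)\ge s/3$ eventually.

Every definable subset of $\mathbb R^{d+n}$ of dimension less than $d+k+l$ projects into such an $E$. Hence $(x',x^\flat,\zeta)$ is a $(k+l)$-guide.

Both cases contradict maximality, so $(q,x)$ is non-oscillating and its tail lies in one stratum. Tangency of $(Q,\dot x)$ and (4) determine $\dot x$ uniquely, since the difference of two candidates is orthogonal to itself. Thus $\dot x$ agrees almost everywhere with a definable function of $(q,x)$. This function is continuous on a cell containing the tail, so $(q,x)$ is a clock. □

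### *4.4. Convergence of the DOE*

Put $f_\ell=\frac12h_\ell^{\mathrm T}K_\ell h_\ell$ for $\ell\le p$, and $f_{p+1}=f$.

**Theorem 4.2:** *Let the data of Problem 1 be real analytic and the gains be constant, symmetric and positive-definite. Every bounded solution on $[0,T)$, in the sense of Definition 2.1, has the following properties.*

*i) For every definable $E\subset\mathbb R^{1+n}$, the set $\{\tau\mid(\tau,\theta(\tau))\in E\}$ is a finite union of points and intervals. In particular, the active set and the ranks of the constraint Jacobians change finitely often.*

*ii) Every definable function of $(\tau,\theta)$ is eventually monotone. This includes the components of $\theta,f,g,h_\ell$ and $\pi^\ell$. The solution has finite length and a limit $\theta^*$.*

*iii) Suppose $T=\infty$, and for $1\le\ell\le p+1$ consider*

$$\min f_\ell(\theta)\quad\text{subject to}\quad g(\theta)\le0,\quad h_j(\theta)=h_j(\theta^*)\ \ (j<\ell). \tag{25}$$

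*Either $\pi^\ell$ converges to a KKT multiplier of (25) at $\theta^*$, or $|\pi^\ell|\to\infty$ and $\pi^\ell/|\pi^\ell|$ converges to a Fritz John multiplier with zero weight on the objective. If the minimum in (2) at a level $\ell\le p$ is zero at arbitrarily late times, then $h_\ell(\theta^*)=0$.*

***Proof:*** Restrict the data to an open cube containing the closure of the trajectory. The data, the right side of (3) and the $\pi^\ell$ are then definable. Let

$$N(\theta)=\{v\mid(g_i)_\theta^{\mathrm T}v=0,\ i\in\mathbb I(\theta)\},\qquad\bar h_\ell=(h_1,\dots,h_\ell).$$

We show by induction that $(\tau,\bar h_\ell(\theta))$ is a clock. For $\ell=0$ the curve is $\tau$ itself.

The target space of $\bar h_\ell$ has a stratification such that, for every $\theta$ in the cube with $g(\theta)\le0$,

$$T_{\bar h_\ell(\theta)}S\subset(\bar h_\ell)_\theta N(\theta), \tag{26}$$

where $S$ is the stratum of $\bar h_\ell(\theta)$. To see this, suppose that (26) fails above every point of an open part of a manifold $S$. Definable choice gives a smooth local section through failing points, with constant active set. Differentiating the section proves (26) at those points, a contradiction. So the failing values are nowhere dense in $S$. Remove their closure and repeat in lower dimension.

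If $v\in N(\theta)$ and $(\bar h_{\ell-1})_\theta v=0$, the whole line $\dot\theta+\mathbb Rv$ lies in $\mathbb V_{\ell-1}$. Optimality in (2) gives

$$\langle\dot h_\ell+K_\ell h_\ell,\ (h_\ell)_\theta v\rangle=0.$$

By (26), every tangent vector $(0,\eta)$ of $S$ has $\eta=(h_\ell)_\theta v$ for such a $v$. Since $K_\ell$ is symmetric, $x=h_\ell(\theta)$ is a gradient curve over $(\tau,\bar h_{\ell-1})$, with $F=\frac12x^{\mathrm T}K_\ell x$. Theorem 4.1 completes the induction.

Finally, stratify the graph of $\bar h_p$ compatibly with the signs of the $g_i$. Tangent directions that fix $\bar h_p$ lie in $N(\theta)\cap\ker(\bar h_p)_\theta$. By (3), they are orthogonal to $K_\theta^{-1}\dot\theta+f_\theta$. Thus $K_\theta^{-1/2}\theta$ is a gradient curve over $(\tau,\bar h_p)$ with potential $f$. By Theorem 4.1, $(\tau,\bar h_p,\theta)$ is a clock. This proves ii), since bounded monotone coordinates have finite variation.

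The same argument applies to the left of any time in $(0,T)$. It also applies to the right of any time in $[0,T)$, because reversing time only changes the signs of the potentials. Compactness of $[0,T]\subset[0,\infty]$ gives i).

If $T=\infty$, the right side $v$ of (3) has a limit, which is zero because $\theta$ is bounded. The stationarity condition of the QP of level $\ell$ therefore reads

$$(f_\ell)_\theta+(\bar h_{\ell-1})_\theta^{\mathrm T}\pi_E^\ell+g_\theta^{\mathrm T}\pi_I^\ell=o(1).$$

Here $\pi_I^\ell\ge0$ is supported on the eventual active set, which is contained in $\mathbb I(\theta^*)$. By ii), either $\pi^\ell$ converges, or its norm tends to infinity and its direction converges. Passing to the limit gives the stated alternative. The last assertion follows from $K_\ell h_\ell=-(h_\ell)_\theta v\to0$ along the given times. □

### *4.5. Discussion*

Theorem 4.2 also applies to the following PTS from an infeasible start. A violated IEC is either ignored or treated as an equation at a fixed level. Once it is met, it is moved permanently into $\mathbb V_0$. There are finitely many such moves, so the tail of a bounded locally Lipschitz trajectory solves an equation of the form (3).

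For the original DOE of [1] with solvable QP, the theorem applies to the tail provided that each permanently violated IEC is eventually always binding, or eventually never binding, in the QP. Such an IEC can be turned into an EC or dropped. We do not treat an IEC that remains violated forever while its one-sided decay condition switches on and off infinitely often.

## 5. Examples

The first example shows that the symmetry of the gains is needed, and that finite length of the residuals does not imply convergence.

**Example 5.1:** Let

$$h_1=\theta_2^2+\theta_3^2-1,\qquad h_2=(\theta_1\theta_2,\ \theta_1\theta_3),\qquad K_2=\begin{bmatrix}1&1\\-1&1\end{bmatrix}.$$

Here $v^{\mathrm T}K_2v=|v|^2$, but $K_2$ is not symmetric. Along $\theta=(e^{-\tau},\cos\tau,\sin\tau)$, both levels are satisfied exactly in (2), and the stacked Jacobian has determinant $-2e^{-\tau}$. This curve therefore solves (3) for every $f$. Its residuals decay exponentially, yet it accumulates on a whole circle.

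The nested minimization in (2) also matters. A common alternative [22] inverts each level first and projects afterwards.

**Example 5.2:** Identify $\mathbb R^2$ with $\mathbb C$. Take $f=0$, unit gains, $h_1=|\theta|^2-1$ and $h_2=(1+\mathrm i|\theta|^2)\theta$, with Jacobians $J_1,J_2$. The alternative equation is

$$\dot\theta=-J_1^+h_1-(I-J_1^+J_1)J_2^+h_2.$$

On the unit circle $J_2^{-1}h_2=(1-\mathrm i)\theta/2$, so $\theta=e^{\mathrm i\tau/2}$ is a periodic solution. Under (3), every point of that circle is an equilibrium.

Both alternatives for the multipliers occur.

**Example 5.3:** Take $n=p=1$, $h_1=\theta^2$, $K_1=k$ and $K_\theta=1$. From $\theta_0\ne0$ the solution is $\theta_0e^{-k\tau/2}$. For $f=\theta^2$, the multiplier of the last level is the constant $k/4-1$, although the least-norm multiplier at the limit point is zero. For $f=\theta$, it equals $k/4-1/(2\theta)$ and diverges monotonically.

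## 6. Concluding remarks

For analytic data and constant symmetric positive-definite gains, ranking the ECs in the least-squares sense while keeping the IECs satisfied cannot make a bounded locally Lipschitz solution oscillate. Conflicts, rank loss and unbounded multipliers do not affect this conclusion. The limit need not be feasible or a minimizer; on an infinite horizon, Theorem 4.2 states the first-order conditions that it satisfies. One-sided decay laws for permanently violated IECs, and discretizations that preserve non-oscillation, remain to be studied.

## References

[1] S. Zhang, F. Liao, Y.-N. Kong, K.-F. He. Transform the non-linear programming problem to the initial-value problem to solve. arXiv preprint, 2018.

[2] K. Tanabe. A geometric method in nonlinear programming. J. Optim. Theory Appl. 30, 1980.

[3] H. Yamashita. A differential equation approach to nonlinear programming. Math. Program. 18, 1980.

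[4] M. Muehlebach, M. I. Jordan. On constraints in first-order optimization: a view from non-smooth dynamical systems. arXiv:2107.08225.

[5] A. Allibhoy, J. Cortés. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. arXiv:2204.01930.

[6] B. Siciliano, J.-J. Slotine. A general framework for managing multiple tasks in highly redundant robotic systems. Proc. ICAR, 1991.

[7] O. Kanoun, F. Lamiraux, P.-B. Wieber. Kinematic control of redundant manipulators: generalizing the task-priority framework to inequality task. IEEE Trans. Robot. 27, 2011.

[8] G. Antonelli. Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems. IEEE Trans. Robot. 25, 2009.

[9] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna, 1984.

[10] K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.

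[11] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. Ann. of Math. 152, 2000.

[12] T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

[13] V. Grandjean, F. Sanz. On restricted analytic gradients on analytic isolated surface singularities. J. Differential Equations 255, 2013.

[14] Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513.

[15] Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902.

[16] A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. arXiv:1412.8581.

[17] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.

[18] J.-M. Lion, J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. Ann. Inst. Fourier 47, 1997.

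[19] J.-L. Verdier. Stratifications de Whitney et théorème de Bertini-Sard. Invent. Math. 36, 1976.

[20] C. L. Epstein. Envelopes of horospheres and Weingarten surfaces in hyperbolic 3-space. Preprint, Princeton, 1984.

[21] I. Kaplansky. Maximal fields with valuations. Duke Math. J. 9, 1942.

[22] S. Chiaverini. Singularity-robust task-priority redundancy resolution for real-time kinematic control of robot manipulators. IEEE Trans. Robot. Autom. 13, 1997.
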